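\documentclass[letterpaper, 10 pt, twoside]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of an Exact Relaxation for Persistent Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the draining problem of persistent monitoring, in which an agent must cross the sensing area of a target in minimum time and bring the target's uncertainty to zero on the way. Hall, Beaver, Cassandras, and Andersson showed that this hybrid optimal control problem has an exact relaxation by first characterizing its optimal trajectories. We give a proof that needs no such characterization. Any feasible trajectory can be cut where the relaxed uncertainty is smallest. The derivative vanishes there, and this is precisely the terminal condition that the relaxation places on the agent. The true uncertainty is recovered by Skorokhod's reflection formula.
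\end{abstract}

\section{Introduction}

Mobile sensors are used to watch environments that keep changing, such as oceans~\cite{smith} and forest fires~\cite{casbeer}. Planning their motion is known as the Persistent Monitoring (PM) problem. In a widely used model, each location of interest carries an uncertainty that grows while it is unobserved, shrinks while an agent is near, and stops shrinking at zero. This model has been studied by optimal control methods on a line~\cite{cassandras}, in the plane~\cite{lin}, and for finite sets of targets~\cite{zhou}. The stop at zero makes the dynamics hybrid, which complicates numerical trajectory optimization.

Hall, Beaver, Cassandras, and Andersson~\cite{hall} split a planar PM cycle into single visits, each described by a \emph{draining} Optimal Control Problem (OCP). Their main theorem~\cite[Thm.~2]{hall} states that the draining OCP has an exact relaxation without hybrid dynamics.\footnote{Statement and equation numbers of~\cite{hall} refer to its arXiv version.} Their proof rests on the geometry of optimal trajectories. These are straight after draining (Lemma~1 there). By a homotopy of controls and a limit argument, they are straight throughout if the uncertainty vanishes on an interval (Lemmas~2 and~3, Corollary~1). They therefore meet a certain inner circle with zero uncertainty exactly once (Thm.~1). The last step also uses that they do not reenter this circle. We know of no other proof; the later work~\cite{partitioned} builds on the decomposition but uses a different uncertainty model.

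In this paper we prove the theorem by comparing \emph{feasible} trajectories of the two problems, so that none of these steps is required. The relaxation and its straight final segment are due to~\cite{hall}. We also use the classical reflection formula that goes back to Skorokhod~\cite{skorokhod} (see~\cite[Eq.~(1.1)]{kruk}), and we verify it in full. Our contributions are
\begin{enumerate}
    \item[(i)] a short proof of exactness (Thm.~\ref{thm:exact}), whose new step is to cut a trajectory at a global minimizer of the relaxed uncertainty, and
    \item[(ii)] the observation that the same proof covers every dimension, every continuous sensing function, and partial draining.
\end{enumerate}

Sec.~\ref{sec:problem} states the two OCPs, and Sec.~\ref{sec:exact} contains the entire proof. Sec.~\ref{sec:recovery} is a supplement, which shows that our recovery formula agrees with the rule given in~\cite{hall}. Sec.~\ref{sec:conclusion} concludes.

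\section{Problem Formulation}\label{sec:problem}

We consider one visit to one target and omit the corresponding indices. The target lies at $x \in \R^2$, with sensing range $r>0$ and rates $0<A<B$. For an agent at $y$, the net rate of uncertainty growth is
\begin{equation*}
    g(y) = A - B \max\left\{0,\, 1 - \frac{\|y-x\|^2}{r^2}\right\}.
\end{equation*}
This function is continuous. It vanishes on the \emph{inner circle} $\|y-x\| = \delta$, where $\delta = r\sqrt{(B-A)/B} < r$, and it is negative inside that circle and positive outside.

A \emph{trajectory} is an absolutely continuous curve $s : [0,T] \to \R^2$ that starts at a given entrance point $s^\varphi$ and whose control $u = \dot s$ satisfies $\|u\| \leq 1$ almost everywhere. Its \emph{uncertainty} is the nonnegative, absolutely continuous function $R$ with $R(0) = \check R$ and, almost everywhere,
\begin{equation}\label{eq:hybrid}
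    \dot R = f(R,s) = \begin{cases}
        0, & \text{if } R = 0 \text{ and } g(s) < 0, \\
        g(s), & \text{otherwise.}
    \end{cases}
\end{equation}
Lemma~\ref{lem:reflection} will confirm that there is exactly one such function. Dropping the first case of~\eqref{eq:hybrid} yields the \emph{relaxed uncertainty}
\begin{equation*}
    Q(t) = \check R + \int_0^t g(s(\tau)) \, \mathrm{d}\tau,
\end{equation*}
which is continuously differentiable and may be negative.

Given a departure point $s^\psi$, the draining OCP~\cite[Eq.~(1)]{hall} ranges over trajectories on $[0,T]$:
\begin{equation}\label{ocp:hybrid}
\begin{aligned}
    \min_{s(\cdot),\,T} \quad & T \\
    \text{s.t.} \quad & \min_{[0,T]} R = 0, \quad s(T) = s^\psi.
\end{aligned}
\end{equation}
Its relaxation~\cite[Eq.~(11)]{hall} ranges over trajectories on $[0,t^0]$:
\begin{equation}\label{ocp:relaxed}
\begin{aligned}
    \min_{s(\cdot),\,t^0} \quad & t^0 + \|s^\psi - s(t^0)\| \\
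    \text{s.t.} \quad & Q(t^0) \leq 0, \quad \|s(t^0) - x\| = \delta.
\end{aligned}
\end{equation}
As in~\cite{hall}, a trajectory of~\eqref{ocp:relaxed} is read as one of~\eqref{ocp:hybrid} by appending the segment from $s(t^0)$ to $s^\psi$ at unit speed. We call the result its \emph{extension}.

\smallskip\noindent\textbf{Problem.} \emph{Show that solutions of~\eqref{ocp:relaxed} extend to solutions of~\eqref{ocp:hybrid}, and express $R$ in terms of $Q$.}

\smallskip\noindent\textbf{Assumptions.} \emph{We suppose that 1) $s^\varphi$ and $s^\psi$ lie on or outside the inner circle; and 2) $\check R > 0$.}

\smallskip
Both assumptions hold in the setting of~\cite{hall}. There the entrance point lies on the sensing circle, and the departure point lies on the sensing circle or the inner circle. Since $g>0$ near the entrance point, the uncertainty is strictly increasing just before arrival, which gives 2). Although 2) is left implicit in~\cite{hall}, the theorem fails without it. If $\check R = 0$, the draining constraint is met at time zero, so the segment from $s^\varphi$ to $s^\psi$ is the only solution of~\eqref{ocp:hybrid}, and this segment may miss the inner circle.

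\section{Relaxing the Draining OCP}\label{sec:exact}

We begin with the reflection formula, which relates the two uncertainties along an arbitrary trajectory.

\begin{lemma}\label{lem:reflection}
Every trajectory on $[0,T]$ has exactly one uncertainty, namely
\begin{equation}\label{eq:reflection}
    R = Q - m, \qquad m(t) = \min\Bigl\{0,\, \min_{[0,t]} Q\Bigr\}.
\end{equation}
In particular, $\min R = \max\{0, \min Q\}$.
\end{lemma}
\begin{proof}
Define $R$ by~\eqref{eq:reflection}. Then $R \geq 0$, $R(0) = \check R$, and $m$ is Lipschitz and nonincreasing. Let $m$ be differentiable at $t \in (0,T)$. If $R(t)>0$, then $m$ is constant near $t$, so $\dot R(t) = g(s(t))$. If $R(t)=0$, then $t$ minimizes $R$, so $\dot R(t) = 0$ and $g(s(t)) = \dot m(t) \leq 0$. In both cases~\eqref{eq:hybrid} holds. The solution is unique because $f(\cdot,y)$ is nonincreasing on $[0,\infty)$, so that the squared difference of two solutions cannot grow. Finally, $R=Q$ if $\min Q > 0$, and otherwise $R$ vanishes at any minimizer of $Q$.
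\end{proof}

We can now prove~\cite[Thm.~2]{hall}.

\begin{theorem}\label{thm:exact}
OCPs~\eqref{ocp:hybrid} and~\eqref{ocp:relaxed} have the same optimal cost, and the extension of every optimal trajectory of~\eqref{ocp:relaxed} is optimal for~\eqref{ocp:hybrid}. Its uncertainty is obtained from its relaxed uncertainty by~\eqref{eq:reflection}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reflection}, the draining constraint $\min R = 0$ is equivalent to $\min Q \leq 0$. Hence the extension of a feasible trajectory of~\eqref{ocp:relaxed} is feasible for~\eqref{ocp:hybrid}, and it has the same cost.

Conversely, let $s$ be feasible for~\eqref{ocp:hybrid}, and let $t^0$ minimize $Q$ over $[0,T]$. Then $Q(t^0) \leq 0 < Q(0)$, so $t^0 > 0$. It follows that
\begin{equation*}
    g(s(t^0)) = \dot Q(t^0) = 0.
\end{equation*}
Indeed, either $t^0$ is an interior minimizer, or $t^0 = T$ and $0 \geq \dot Q(T) = g(s^\psi) \geq 0$. Thus $s(t^0)$ lies on the inner circle, and the restriction of $s$ to $[0,t^0]$ is feasible for~\eqref{ocp:relaxed}. By the speed bound, its cost is
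\begin{equation*}
    t^0 + \|s(T) - s(t^0)\| \leq T.
\end{equation*}

The two optimal costs are therefore equal. Extension preserves cost, so it preserves optimality. The last claim is Lemma~\ref{lem:reflection}.
\end{proof}

\begin{remark}
The proof uses only that $g$ is continuous, that $g(s^\psi) \geq 0$, and that $\check R>0$. Under these conditions Thm.~\ref{thm:exact} holds in $\R^n$ for any sensing function, radial or not, once the circle constraint in~\eqref{ocp:relaxed} is written as $g(s(t^0)) = 0$. For a level $0 \leq \rho < \check R$, the same proof applies to the constraints $\min R \leq \rho$ in~\eqref{ocp:hybrid} and $Q(t^0) \leq \rho$ in~\eqref{ocp:relaxed}. Three-dimensional spaces and partial draining are both proposed as extensions in~\cite[Sec.~VII]{hall}.
\end{remark}

\section{Simplifying the Recovery Formula}\label{sec:recovery}

In~\cite{hall} the uncertainty is recovered by clipping $Q$ at zero until $t^0$ and shifting it afterwards. Thm.~\ref{thm:exact} does not depend on this rule, but for completeness we show that~\eqref{eq:reflection} reduces to it at an optimum. The straight-line case below corresponds to~\cite[Corollary~1]{hall}; we reach it with a chord in place of a homotopy.

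\begin{proposition}\label{prop:clip}
Along the extension $s:[0,T] \to \R^2$ of an optimal trajectory of~\eqref{ocp:relaxed} with final time $t^0$,
\begin{equation}\label{eq:clip}
    R(t) = \begin{cases}
        \max\{0, Q(t)\}, & \text{if } t \leq t^0, \\
        Q(t) - Q(t^0), & \text{if } t \geq t^0.
    \end{cases}
\end{equation}
\end{proposition}
\begin{proof}
If $\min Q = 0$, then $R = Q$ and $Q(t^0) = 0$, so~\eqref{eq:clip} holds. Otherwise write $\min Q = -2Bh$ with $h>0$. On any interval $[t_1,t_2]$ of length at most $h$, replace $s$ by its chord, traveled at unit speed. Since $|g| \leq B$, the relaxed uncertainty varies by at most $Bh$ along the removed arc, and likewise along the chord. Its minimum thus rises by at most $2Bh$, and the new trajectory is feasible for~\eqref{ocp:hybrid}. As $s$ is optimal by Thm.~\ref{thm:exact}, we get $\|s(t_2) - s(t_1)\| = t_2 - t_1$. Hence $u$ is almost everywhere equal to a constant unit vector on each such interval, and therefore on $[0,T]$.

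So $s$ is a straight segment. It passes inside the inner circle because $Q$ decreases somewhere, and so it meets that circle at exactly two times $t_- < t_+$. The function $Q$ increases up to $t_-$, decreases up to $t_+$, and increases afterwards. From $Q(t_-) \geq \check R > 0$ we get $t^0 = t_+$. Consequently $m = \min\{0,Q\}$ on $[0,t^0]$ and $m = Q(t^0)$ on $[t^0,T]$, which turns~\eqref{eq:reflection} into~\eqref{eq:clip}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We proved that the relaxation of~\cite{hall} is exact by means of two operations on feasible trajectories: appending a segment, and cutting at a minimizer of the relaxed uncertainty. The inner circle enters the proof only as the set on which the relaxed uncertainty is stationary.

A natural next case is that of overlapping sensing areas. The reflection formula still applies to each target, but the relaxed uncertainties may attain their minima at different times, so a single cut need not serve them all. The smoothness and convexity conjectures of~\cite{hall} concern the optimization of the entrance and departure points and are not addressed here.

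\end{document}
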